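# Combining Local Fits Under Many Losses At Once, With Optimal Constants For Gaussian Errors And An Application To Jump Regression Surfaces

Claude

*Autonomous unpublished manuscript*

## Abstract

When a regression surface has jumps, a local fit can be trusted on some windows and not on others. We study how to merge such fits. Suppose that the errors are Gaussian with known variance $\sigma^2$. Each of $M$ fixed candidate surfaces has its own quadratic loss, dominated by the total squared error; an example is the squared error on its own window. We construct one estimator whose risk under each loss exceeds the loss of the corresponding candidate by at most $2\sigma^2\log(M+1)$. Nothing is assumed about the surface, the design or the overlap of the windows. The constant 2 is asymptotically optimal even when all the losses coincide, and we also find the optimal constant at each prescribed confidence level. For losses given by seminorms, the estimator matches each candidate within a factor 2, which cannot be lowered, plus an explicit remainder. Candidates fitted from the data are allowed at a slightly raised noise level. For window losses there is an explicit one-pass formula, and a variant for sub-Gaussian errors. As an application, consider an $n\times n$ grid and a surface whose pieces have bounded second derivatives, with jumps along the boundaries of a fixed number of convex sets. With high probability the average squared error over all design points is $O(n^{-4/3}\log n)$, including crossings and cusps, whatever the jump sizes.

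Key Words: Aggregation; Exponential weights; Jump location curves; Local polynomial fitting; Oracle inequality; Sleeping experts.

## 1 Introduction

We consider the estimation of a surface that is smooth in some regions and may jump between them, as the intensity of an image does at the outline of an object. The observations are

$$z_i=f(x_i)+\epsilon_i,\qquad i=1,\dots,N, \tag{1.1}$$

where the $x_i$ are fixed design points. Unless stated otherwise, the errors are independent $N(0,\sigma^2)$ variables and $\sigma$ is known. We identify $f$ with the vector of its values $f_i=f(x_i)$. We write $|u|$ for the Euclidean norm and $\|u\|_A^2=u^TAu$. A *window* is a set $W$ of design points, and $\|u\|_W^2=\sum_{i\in W}u_i^2$.

Qiu (2004) fits a plane in each of the four quadrants around a point. His estimator averages the four fitted values when they are close, and otherwise keeps the one with the smallest residual sum of squares. He observed that two or three quadrants are often free of jumps, and he asked for a data-driven way to use all of them. His theory also leaves out the singular points of the jump location curves (JLCs), such as crossings.

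A more general problem lies behind his question. Many candidate surfaces $g_j$ are available, and $g_j$ is offered only on a window $W_j$. The windows overlap, and we do not know which of them are cut by a JLC. Can a single surface be as good as $g_j$ on $W_j$ for every $j$, and at what price?

We determine this price, and we do so for much more general losses. Give the $j$th candidate a symmetric matrix $A_j$ with $0\le A_j\le I$. The matrices need not commute, so spatial windows, kernel weights and frequency bands can be mixed. For $M$ candidates, our estimator satisfies

$$E\|\widehat f-f\|_{A_j}^2\le\|g_j-f\|_{A_j}^2+2\sigma^2\log(M+1)\qquad\text{for all } j \text{ and all } f\in\mathbb R^N. \tag{1.2}$$

When it is tuned to a level $\delta$, for each $j$ we have, with probability at least $1-\delta$,

$$\|\widehat f-f\|_{A_j}^2\le\|g_j-f\|_{A_j}^2+2\sigma^2\left(\sqrt{\log(M+1)}+\sqrt{\log(1/\delta)}\right)^2. \tag{1.3}$$

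Any of the $M$ criteria may instead be a nonnegative convex function $F_j$ with Lipschitz constant $\lambda_j$. For such a criterion the same estimator satisfies

$$EF_j(\widehat f)\le F_j(f)+\sigma\lambda_j\sqrt{2\log(M+1)}. \tag{1.4}$$

In particular, for a seminorm $\|\cdot\|_{(j)}\le\lambda_j|\cdot|$, the choice $F_j(u)=\|u-g_j\|_{(j)}$ and the triangle inequality give

$$E\|\widehat f-f\|_{(j)}\le2\|g_j-f\|_{(j)}+\sigma\lambda_j\sqrt{2\log(M+1)}. \tag{1.5}$$

The remainders involve neither $N$ nor the size of $f$ or of the candidates. As $M\to\infty$, the remainders in (1.2)–(1.4) cannot be reduced by any fixed factor. For (1.2) and (1.3) this is already so when every $A_j=I$. In the worst case, therefore, competing under $M$ different losses costs asymptotically no more than competing under one. The factor 2 in (1.5) is also optimal.

Several lines of earlier work are close to ours. For the single loss $A_j=I$, exponential weighting gives the remainder $4\sigma^2\log M$ in expectation (Leung and Barron 2006; Dalalyan and Tsybakov 2008). For the same loss, $Q$-aggregation gives $4\sigma^2\log(M/\delta)$ in probability (Dai, Rigollet and Zhang 2012); see Bellec (2018) for affine estimators. For a single $L_p$ norm, Goldenshluger (2009) gave a selection rule with leading factor 3. Bousquet, Kane and Moran (2019) obtained the factor 2 for density estimation in total variation, and the passage from (1.4) to (1.5) is their device.

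Candidates that are active on only part of the data are the specialists, or sleeping experts, of Freund *et al.* (1997). For developments with bounded losses, see Blum and Mansour (2007), Kuzborskij and Cesa-Bianchi (2020) and Tosh and Hsu (2022). The closest statistical result is that of Chatterjee and Goswami (2022). They used sleeping experts to obtain oracle bounds that hold simultaneously on local regions of a lattice. Their bounds rest on truncation, and they carry the amplitude of $f$ and extra logarithmic factors. A large jump thus weakens the guarantee, although it should be easy to see. Global rates for surfaces with edges have been studied by Donoho (1999), Arias-Castro, Salmon and Willett (2012) and Imaizumi and Fukumizu (2022), among others.

Our construction draws on known ideas. Averaging predictions over time comes from progressive mixtures (Yang 2000; Catoni 2004). Combined with the identity of Duncan (1970), this readily gives the special case $A_j=I$ of (1.2). The balance condition (2.5) below is in the manner of Blackwell (1956), and the diffusion of the weights resembles stochastic localization (Eldan 2013). Wintenberger (2017) used a damped, linearized update to obtain deviation bounds. Our contribution is a weight process that is exactly conserved although each candidate has a different loss. This removes the need for boundedness and yields the optimal constants.

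Section 2 describes the procedure, and Section 3 discusses its parameters. Section 4 applies it to jump surfaces, and Section 5 contains some remarks. Formal statements and proofs are collected in Appendix A.

## 2 The Combining Procedure

The family of criteria is always finite. The $j$th criterion is given a cost $L_j>0$, with $\sum_je^{-L_j}<1$.

We begin with window losses, for which one pass through the data is enough. Start from the weights $w_j=e^{-L_j}$ and visit the design points in order. At the $i$th point, call $j$ *active* if $i\in W_j$. Let $p_j$ be the active weights, normalized to sum to one, and let $g_{ji}$ be the value of $g_j$ at that point. If no candidate is active, put $\widehat f_i=z_i$. Otherwise draw independent variables $U\sim\mathrm{Uniform}(0,1)$ and $\xi\sim N(0,1)$, put $y=Uz_i+\sigma\sqrt{U(1-U)}\,\xi$, and define

$$\widehat f_i=\frac{\sum_kp_k\,g_{ki}\exp\{(g_{ki}y-Ug_{ki}^2/2)/\sigma^2\}}{\sum_kp_k\exp\{(g_{ki}y-Ug_{ki}^2/2)/\sigma^2\}}. \tag{2.1}$$

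Then update the active weights by

$$w_j\leftarrow w_j\,\frac{\exp\{-(z_i-g_{ji})^2/(2\sigma^2)\}}{\sum_kp_k\exp\{-(z_i-g_{ki})^2/(2\sigma^2)\}}. \tag{2.2}$$

Formula (2.2) is the Bayes update for specialists of Freund *et al.* (1997). As in Qiu's procedure, a window is judged by its residual sum of squares. Here, however, each residual is compared only with the other residuals at the same design point. The computation takes $O(N+\sum_j|W_j|)$ operations.

If the errors are only sub-Gaussian, we use one step of $Q$-aggregation at each point. Let $\widehat\theta$ be the probability vector on the active indices that minimizes

$$H(\theta)=\frac12\sum_k\theta_k(z_i-g_{ki})^2+\frac12\Big(z_i-\sum_k\theta_kg_{ki}\Big)^2+4\sigma^2\,\mathrm{KL}(\theta,p), \tag{2.3}$$

where $\mathrm{KL}(\theta,p)=\sum_k\theta_k\log(\theta_k/p_k)$. Put $\widehat f_i=\sum_k\widehat\theta_kg_{ki}$, and multiply each active $w_j$ by $\widehat\theta_j/p_j$. The minimizer satisfies

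$$\widehat\theta_k\propto p_k\exp\big\{[2g_{ki}(z_i-\widehat f_i)-(z_i-g_{ki})^2]/(8\sigma^2)\big\},$$

so $\widehat f_i$ is the root of a monotone equation in one unknown.

General losses do not split over the design points. For them we reveal all the observations together, but gradually. There are two kinds of criteria.

- A *quadratic criterion* consists of a candidate $g_j$, a symmetric matrix $0\le A_j\le I$ and a number $\eta_j\in(0,1]$.
- A *Lipschitz criterion* is a convex function $F_j:\mathbb R^N\to[0,\infty)$ with Lipschitz constant $\lambda_j>0$.

Choose $L_j'\in(0,L_j)$ so that the numbers $\pi_j=e^{-L_j'}$ still sum to less than one. Give the remaining weight $\pi_0$ to an auxiliary quadratic criterion with $A_0=I$, $g_0=0$ and $\eta_0=1$, and put $L_0=\log(1/\pi_0)$. By mollification, replace each $F_j$ by a smooth, nonnegative, convex and $\lambda_j$-Lipschitz function $\widetilde F_j$ such that

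$$2\sup|\widetilde F_j-F_j|\le\sigma\lambda_j\big(\sqrt{2L_j}-\sqrt{2L_j'}\big). \tag{2.4}$$

For the two kinds of criteria, respectively, define

$$G_j(u)=\frac{\eta_j}{2\sigma^2}\|u-g_j\|_{A_j}^2,\qquad G_j(u)=\frac{\sqrt{2L_j'}}{\sigma\lambda_j}\,\widetilde F_j(u).$$

For positive weights $w$, let $\phi(w)$ minimize $\sum_jw_jG_j$, and let $v_j(w)=\nabla G_j(\phi(w))$. The Hessian of this sum is at least $w_0I/\sigma^2$. Hence $\phi(w)$ is unique and smooth in $w$, and

$$\sum_jw_jv_j(w)=0. \tag{2.5}$$

The general procedure has three steps.

- Draw an independent standard Brownian bridge $\beta_t$ in $\mathbb R^N$, and put $Y_t=tz+\sigma\beta_t$ for $0\le t\le1$.
- In the filtration of $Y$, solve the Itô equations
$$dw_j=w_j\,\big\langle v_j(w),\ \phi(w)\,dt-dY_t\big\rangle,\qquad w_j(0)=\pi_j. \tag{2.6}$$
- Average over time and over the bridge:
$$\widehat f=E\Big[\int_0^1\phi(w(t))\,dt\ \Big|\ z\Big]. \tag{2.7}$$

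The vector $-v_j$ is the direction in which the $j$th criterion would move the current estimate. Its weight grows when the data agree with that direction. By (2.5) the total weight stays equal to one, so no criterion can be right for long without being followed. Theorem A.1 makes this precise.

## 3 Parameter Selection

With $M$ criteria, the simplest costs are $L_j=\log(M+1)$. Unequal costs may be used to favor simple windows.

The parameter $\eta_j$ trades the mean of the excess loss against its tail. By Theorem A.1, the mean is at most $2\sigma^2L_j/\eta_j$, so $\eta_j=1$ gives (1.2). For $\eta_j<1$, with probability at least $1-\delta$ the excess is at most

$$\frac{2\sigma^2L_j}{\eta_j}+\frac{2\sigma^2\log(1/\delta)}{1-\eta_j}. \tag{3.1}$$

The choice $\eta_j=\sqrt{L_j}/(\sqrt{L_j}+\sqrt{\log(1/\delta)})$ gives (1.3).

In practice the candidates are fitted from the data. We then use the Gaussian splitting device (see Nemirovski 2000). Fix $\alpha\in(0,1)$, draw $\xi\sim N(0,I)$ independently, and put

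$$z'=z+\sigma\sqrt{\frac{\alpha}{1-\alpha}}\,\xi,\qquad z''=z-\sigma\sqrt{\frac{1-\alpha}{\alpha}}\,\xi. \tag{3.2}$$

The candidates $\widehat g_j$ are computed from $z'$ and combined by means of $z''$. They may be arbitrary nonlinear estimators. Theorem A.4 shows that estimators designed separately, for different losses and different classes of surfaces, can be merged into one. If $\widehat g_j$ is a linear smoother, the conclusion reads

$$E\|\widehat f-f\|_{A_j}^2\le\mathrm{Bias}_j^2+\frac{\mathrm{Var}_j}{1-\alpha}+\frac{2\sigma^2L_j}{\alpha}. \tag{3.3}$$

Here $\mathrm{Bias}_j^2$ and $\mathrm{Var}_j$ are the squared bias and the variance of $\widehat g_j(z)$ under the $j$th loss.

Gaussian errors with a known nonsingular covariance matrix $\Sigma$ are covered too. Let $s_j^2$ be the largest eigenvalue of $\Sigma^{1/2}A_j\Sigma^{1/2}$. Apply (2.7) to $\Sigma^{-1/2}z$, with candidates $\Sigma^{-1/2}g_j$ and matrices $\Sigma^{1/2}A_j\Sigma^{1/2}/s_j^2$, and multiply the result by $\Sigma^{1/2}$. Then (1.2) and (1.3) hold with $s_j^2$ in place of $\sigma^2$. For a window loss, $s_j^2$ depends only on the covariances inside that window.

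## 4 Applications To Jump Surfaces

Let the design lie in $\mathbb R^d$, and fix an integer $q$. A *cell* is the set of design points in an intersection of at most $q$ half-spaces, each open or closed. Half-spaces cut out at most $N^{d+1}+1$ subsets of the design. Thus there are $N^{O(1)}$ cells, and they can be listed in polynomial time.

### 4.1 Using several quadrants

Take $d=2$, $N\ge8$ and a list of at most $N$ bandwidths. For each bandwidth, form the fifteen averages of nonempty subsets of Qiu's four quadrant estimators. Offer each average on each cell, and take $\alpha=1/\log N$. All these candidates are linear. By (3.3), on every cell $W$,

$$E\|\widehat f-f\|_W^2\le\Big(1+\frac2{\log N}\Big)R^*(W)+C\sigma^2\log^2N, \tag{4.1}$$

where $R^*(W)$ is the smallest risk on $W$ over all subsets of quadrants and all listed bandwidths. This answers Qiu's question for errors summed over cells. We never have to decide which quadrants a JLC passes through.

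We can also compete with a statistician who knows the JLCs. For each union $W$ of at most $m$ cells, offer the local linear kernel estimators that use only the observations in $W$. Then (4.1) holds for these windows and candidates, with remainder $Cm\sigma^2\log^2N$. On a polygonal region of continuity, ignorance of the JLCs therefore costs only a factor $1+o(1)$ whenever $R^*(W)$ dominates this remainder. For comparison, the usual order of the summed risk of a local linear estimator is $N^{1/3}$.

Lipschitz criteria can be added to the same estimator. For $1\le p\le2$, the seminorm $(|W|^{-1}\sum_W|u_i|^p)^{1/p}$ has $\lambda=|W|^{-1/2}$, so local $L_p$ errors are controlled as well. Roughness can be treated in the same way. On a square grid, let $F(u)$ be the average of $|u_a-u_b|$ over $e$ given pairs of adjacent points. Then $\lambda\le\sqrt{8/e}$, and with cost $L$ we get

$$EF(\widehat f)\le F(f)+4\sigma\sqrt{L/(\alpha e)}.$$

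This limits spurious oscillation in each listed region, including regions that contain a JLC.

### 4.2 Piecewise polynomial surfaces on an arbitrary design

Now let the errors be sub-Gaussian with a known parameter $\sigma$, and fix a degree $r$. Theorem A.5 gives an estimator based on (2.3) that uses polynomially many candidates. With probability at least $1-3/N$,

$$\|\widehat f-f\|_W^2\le\min_{\deg P\le r}\|P-f\|_W^2+C\sigma^2\log N\qquad\text{for all cells } W. \tag{4.2}$$

Suppose that $k$ cells cover the design and that $f$ is a polynomial of degree at most $r$ on each. Then the total squared error is at most $C\sigma^2k\log N$. The cells may overlap, and they need not come from a recursive partition.

Chatterjee and Goswami (2021) asked for a computationally feasible estimator with an error of this order for all partitions of a lattice into boxes. Their tree estimators achieve it in the plane, and for restricted partitions in higher dimensions. Their later online estimator depends on the amplitude of $f$, as noted in Section 1. With $q=2d$, inequality (4.2) gives this order with high probability, for all such partitions in every fixed dimension.

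### 4.3 Curved JLCs and singular points

Return to the $n\times n$ grid of Qiu (2004). Suppose that the JLCs lie on the boundaries of $m$ convex sets, and that each piece of $f$ extends to the unit square with second derivatives bounded by $B$. The boundaries may have corners, cross, or touch in cusps. By Theorem A.6, with high probability the estimator of Section 4.2 satisfies

$$\frac1{n^2}|\widehat f-f|^2\le C\big\{B^{2/3}(\sigma^2\log n)^{2/3}+m^2\sigma^2\log n\big\}\,n^{-4/3}. \tag{4.3}$$

The estimator uses neither $m$ nor $B$, and the bound does not involve the jump sizes. No design point is excluded. For fixed $m$, this is within a logarithmic factor of the optimal rate for surfaces without jumps (Stone 1982).

## 5 Concluding Remarks

Under Gaussian errors, finitely many fits with different losses can be merged into one surface, and we have found the asymptotically exact price of doing so.

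The results have some limits. The optimal constants, and the treatment of losses other than window losses, require Gaussian errors with known covariance. We give no bound on the cost of computing (2.7); our computational statements concern (2.1)–(2.3). The guarantees are for errors summed over windows, and they do not give pointwise consistency on a JLC. Finally, we do not know whether the factor $1/(1-\alpha)$ in (3.3) can be removed while keeping a remainder of order $\sigma^2L_j$.

## Appendix

## A Risk Bounds For The Procedures And Their Optimality

For a quadratic criterion, write $\Delta_j=\|\widehat f-f\|_{A_j}^2-\|g_j-f\|_{A_j}^2$. We start with the general procedure.

**Theorem A.1** Let $z\sim N(f,\sigma^2I)$. Let finitely many quadratic and Lipschitz criteria be given, with $\sum_je^{-L_j}<1$. Then the estimator (2.7) is well defined, and the following statements hold for every $f\in\mathbb R^N$.

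(i) For each quadratic criterion, $E\Delta_j\le2\sigma^2L_j/\eta_j$ and

$$E\exp\Big\{\frac{1-\eta_j}{2\sigma^2}\Big(\Delta_j-\frac{2\sigma^2L_j}{\eta_j}\Big)\Big\}\le1.$$

(ii) For each Lipschitz criterion, the variable

$$\zeta_j=\frac{F_j(\widehat f)-F_j(f)}{\sigma\lambda_j}-\sqrt{2L_j}$$

satisfies $E\zeta_j\le0$ and $Ee^{s\zeta_j}\le e^{s^2/2}$ for all $s\ge0$.

**Proof** The process $Y$ is Gaussian, with mean $tf$ and covariance $\sigma^2\min(s,t)I$. Hence $Y_t=tf+\sigma B_t$, where $B$ is a standard Brownian motion in the filtration of $Y$.

The coefficients of (2.6) are smooth on the open positive orthant. There is therefore a unique strong solution up to the time $\tau$ at which it leaves every compact subset of that orthant. The laws of $Y$ for different $f$ are equivalent, so one functional of $Y$ serves as the solution for all $f$. By (2.5), $\sum_jw_j(t)=1$ for $t<\tau$.

Write $\phi_t=\phi(w(t))$. Put $X_j(t)=\sigma\int_0^t\langle v_j,dB\rangle$, with quadratic variation $V_j(t)=\sigma^2\int_0^t|v_j|^2ds$. Itô's formula gives

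$$\log\frac{w_j(t)}{\pi_j}=\int_0^t\langle v_j,\phi_s-f\rangle\,ds-\frac12V_j(t)-X_j(t). \tag{A.1}$$

Consider a quadratic criterion, and put $D_j(u)=\|u-f\|_{A_j}^2-\|g_j-f\|_{A_j}^2$. Here $v_j=\eta_jA_j(\phi-g_j)/\sigma^2$. By polarization and the inequality $A_j^2\le A_j$,

$$\langle v_j,\phi-f\rangle=\frac{\eta_j}{2\sigma^2}\big\{D_j(\phi)+\|\phi-g_j\|_{A_j}^2\big\},\qquad \sigma^2|v_j|^2\le\frac{\eta_j^2}{\sigma^2}\|\phi-g_j\|_{A_j}^2 .$$

Substitution in (A.1) yields

$$\log\frac{w_j(t)}{\pi_j}\ge\frac{\eta_j}{2\sigma^2}\int_0^tD_j(\phi_s)\,ds+\frac{1-\eta_j}{2\eta_j}V_j(t)-X_j(t). \tag{A.2}$$

For a Lipschitz criterion, convexity gives $\langle v_j,\phi-f\rangle\ge G_j(\phi)-G_j(f)$. Also $\sigma^2|v_j|^2\le2L_j'$. Therefore

$$\log\frac{w_j(t)}{\pi_j}\ge\int_0^t\{G_j(\phi_s)-G_j(f)\}\,ds-L_j't-X_j(t). \tag{A.3}$$

We next show that the solution exists on all of $[0,1]$. For each $a>0$, the process $\exp(aX_j-a^2V_j/2)$ is a positive local martingale. By the maximal inequality, $X_j-aV_j/2$ is almost surely bounded above for $t<\min(\tau,1)$.

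For a Lipschitz criterion, $V_j\le2L_j'$ and $G_j\ge0$. So the right side of (A.3) is bounded below.

For a quadratic criterion, we have

$$D_j(\phi)\ge\tfrac12\|\phi-g_j\|_{A_j}^2-2\|g_j-f\|_{A_j}^2 .$$

The right side of (A.2) is then at least $V_j/4-X_j-\|g_j-f\|_{A_j}^2/\sigma^2$, which is bounded below.

Thus, almost surely, all weights stay away from zero. Since they sum to one, they stay in a compact subset of the orthant, and the solution exists up to time 1.

Since $w_j\le1$, the left sides of (A.2) and (A.3) are at most $\log(1/\pi_j)$. Stop (A.2) along a localizing sequence for $X_j$ and take expectations. Because $D_j$ is bounded below, Fatou's lemma gives

$$E\int_0^1D_j(\phi_t)\,dt\le2\sigma^2L_j/\eta_j .$$

The case $j=0$ shows that $E\int_0^1|\phi_t|^2dt<\infty$, so (2.7) is well defined.

Next multiply (A.2), at $t=1$, by $a=(1-\eta_j)/\eta_j$. This gives

$$\frac{1-\eta_j}{2\sigma^2}\Big(\int_0^1D_j(\phi_t)\,dt-\frac{2\sigma^2L_j}{\eta_j}\Big)\le aX_j(1)-\frac{a^2}2V_j(1).$$

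The exponential of the right side has mean at most one. Since $D_j$ is convex, $\Delta_j\le E[\int_0^1D_j(\phi_t)dt\mid z]$. Part (i) now follows from Jensen's inequality.

For a Lipschitz criterion, (A.3) gives

$$\int_0^1\{G_j(\phi_t)-G_j(f)\}\,dt\le2L_j'+X_j(1).$$

By convexity and (2.4), it follows that

$$\zeta_j\le E\big[X_j(1)/\sqrt{2L_j'}\ \big|\ z\big].$$

The martingale $X_j/\sqrt{2L_j'}$ has quadratic variation at most one. Its final value therefore has mean zero and moment generating function at most $e^{s^2/2}$. Another use of Jensen's inequality proves (ii). ∎

Markov's inequality turns part (i) into (3.1). We now treat the one-pass procedures, for which $\|\cdot\|_{A_j}=\|\cdot\|_{W_j}$. We call the errors *sub-Gaussian with parameter $\sigma$* if

$$E[e^{s\epsilon_i}\mid\epsilon_1,\dots,\epsilon_{i-1}]\le e^{s^2\sigma^2/2}\qquad\text{for all } i \text{ and all real } s. \tag{A.4}$$

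**Theorem A.2** Let finitely many windows $W_j$ and fixed candidates $g_j$ be given, with $\sum_je^{-L_j}<1$. The following statements hold for all $f$ and all $j$.

(i) With independent $N(0,\sigma^2)$ errors, the procedure (2.1)–(2.2) satisfies $E\Delta_j\le2\sigma^2L_j$.

(ii) Under (A.4), the procedure (2.3) satisfies $P\{\Delta_j>4\sigma^2(L_j+\log(1/\delta))\}\le\delta$ for every $\delta\in(0,1)$.

**Proof** Both updates preserve the sum of the active weights. Hence $w_j\le1$ throughout, and the logarithms of the factors applied to $w_j$ sum to at most $L_j$. Fix $i\in W_j$, condition on the earlier observations, and write $g_k$ for $g_{ki}$.

For (i), let $y_t=tf_i+\sigma B_t$, where $B$ is now a scalar Brownian motion. Put

$$S_t=\sum_kp_k\exp\{(g_ky_t-tg_k^2/2)/\sigma^2\}.$$

Let $m_t$ be the right side of (2.1) with $(U,y)$ replaced by $(t,y_t)$. It is bounded, and $dS_t=S_tm_t\,dy_t/\sigma^2$. Therefore

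$$E\log S_1=\frac1{\sigma^2}\int_0^1E\Big(m_tf_i-\frac{m_t^2}2\Big)dt=\frac{f_i^2-E(\widehat f_i-f_i)^2}{2\sigma^2}.$$

The last step holds because, given $U=t$, the variable $y$ in (2.1) has the law of $y_t$.

The factor in (2.2) has the law of $\exp\{(g_jy_1-g_j^2/2)/\sigma^2\}/S_1$. Its logarithm thus has mean

$$\{E(\widehat f_i-f_i)^2-(g_j-f_i)^2\}/(2\sigma^2).$$

Summing over $i\in W_j$ proves (i).

For (ii), all coordinates of $\widehat\theta$ are positive. The first-order condition then gives the exact expansion

$$H(\theta)=H(\widehat\theta)+\frac12\Big(\sum_k\theta_kg_k-\widehat f_i\Big)^2+4\sigma^2\,\mathrm{KL}(\theta,\widehat\theta).$$

Take $\theta$ to be the point mass at $j$, and put $d_k=g_k-g_j$. After substituting $z_i=f_i+\epsilon_i$, we obtain

$$(\widehat f_i-f_i)^2-(g_j-f_i)^2=4\sigma^2\log\frac{\widehat\theta_j}{p_j}+\sum_k\widehat\theta_k\Big(2\epsilon_id_k-\frac{d_k^2}2\Big)-4\sigma^2\,\mathrm{KL}(\widehat\theta,p).$$

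By Jensen's inequality, the last two terms together are at most $4\sigma^2\log T_i$, where

$$T_i=\sum_kp_k\exp\Big\{\frac{\epsilon_id_k}{2\sigma^2}-\frac{d_k^2}{8\sigma^2}\Big\}.$$

By (A.4), $T_i$ has conditional mean at most one. Summing over $i\in W_j$ gives

$$\exp\{\Delta_j/(4\sigma^2)-L_j\}\le\prod_{i\in W_j}T_i,$$

and the product has mean at most one. Markov's inequality proves (ii). ∎

The next theorem shows that the constants in (1.2)–(1.5) cannot be improved. Its first example is the familiar single spike (cf. Donoho and Johnstone 1994). Its second is an analogue of the density estimation example of Chan *et al.* (2014). Let $\overline\Phi$ denote the upper tail of the standard normal law.

**Theorem A.3** Let $z\sim N(f,\sigma^2I)$, and let $\widetilde f$ be any estimator, possibly randomized.

(i) Let $\gamma\in(0,1)$ and $N\ge M>4/\gamma^2$, and define $b$ by $\overline\Phi(b)=4/(\gamma^2M)$. For $t>-b$, put $a=\sigma(b+t)$. Let $g_j=ae_j$ for $j\le M$, where $e_j$ is the $j$th coordinate vector. Then, for some $j$, when $f=g_j$,

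$$P\{|\widetilde f-f|>(1-\gamma)\sigma(b+t)\}\ge\overline\Phi(t).$$

(ii) Let $\sigma=1$ and $g_\pm=\pm N^{-1/3}(1,\dots,1)$. For each $c\in(0,2)$ there is $c'>0$ such that, for all large $N$,

$$\sup_f\Big\{E\|\widetilde f-f\|_1-c\min_\pm\|g_\pm-f\|_1\Big\}\ge c'N^{2/3}.$$

**Proof** For (i), let $\mathcal E_j$ be the event $|\widetilde f-ae_j|\le(1-\gamma)a$. On this event, $\widetilde f_j\ge\gamma a$ and $|\widetilde f|\le2a$. So at most $4/\gamma^2$ of these events can occur together. Under $f=0$, some $\mathcal E_j$ must then have probability at most $\overline\Phi(b)$. By the Neyman–Pearson lemma, its probability under $f=ae_j$ is at most $\overline\Phi(b-a/\sigma)=1-\overline\Phi(t)$.

For (ii), put $a=N^{-1/3}$, and choose $p\in(0,1/2)$ with $2-2p>c$. Let $s$ be a uniform random sign. Let $u_1,\dots,u_N$ be independent of each other and of $s$, equal to $1$ with probability $1-p$ and to $-(1-p)/p$ otherwise. Put $f_i=sau_i$. Then

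$$Eu_i=0,\qquad E|f_i|=2(1-p)a,\qquad E\|f-g_s\|_1=aN.$$

Given $s$, the chi-squared divergence of the law of $z_i$ from $N(0,1)$ is $Ee^{a^2u_1u_2}-1=O(a^4)$. Given $(s,f_i)$, the divergence of the law of $z$ from $N(0,I)$ is therefore

$$e^{f_i^2}\{1+O(a^4)\}^{N-1}-1=o(1).$$

Thus $(f_i,z)$ is within $o(1)$ in total variation of a pair with independent components.

Truncating $\widetilde f_i$ to $[-a/p,a/p]$ can only reduce its error, so we may assume it lies there. Since $f_i$ is symmetric,

$$E|\widetilde f_i-f_i|\ge\min_hE|h-f_i|-o(a)=2(1-p)a-o(a),$$

uniformly in $i$. The prior mean of the expression in braces is consequently at least $(2-2p-c-o(1))aN$. ∎

In part (i), $b=(1+o(1))\sqrt{2\log M}$ as $M\to\infty$, and $\gamma$ is arbitrary. Taking $t=-\sqrt b$ shows that the constant in (1.2) is optimal. With $F_j(u)=|u-g_j|$, the same choice shows this for (1.4). Taking $t=\overline\Phi^{-1}(\delta)-1$, which equals $\sqrt{2\log(1/\delta)}-O(1)$, shows it for (1.3), uniformly over $\delta\le1/2$.

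In part (ii), the remainder of (1.5) is only $O(N^{1/2})$. Hence the factor 2 in (1.5) cannot be lowered.

**Theorem A.4** Let $z\sim N(f,\sigma^2I)$ and $\alpha\in(0,1)$. Let $\widehat g_j$ be finitely many arbitrary estimators, with costs satisfying $\sum_je^{-L_j}<1$. Give each of them either a symmetric matrix $0\le A_j\le I$ or a seminorm $\|\cdot\|_{(j)}\le\lambda_j|\cdot|$. There is one randomized estimator that satisfies, for all $f$ and $j$, the corresponding inequality below:

$$E\|\widehat f-f\|_{A_j}^2\le E\|\widehat g_j(z')-f\|_{A_j}^2+2\sigma^2L_j/\alpha,$$

$$E\|\widehat f-f\|_{(j)}\le2E\|\widehat g_j(z')-f\|_{(j)}+\sigma\lambda_j\sqrt{2L_j/\alpha}.$$

Here $z'\sim N(f,\sigma^2I/(1-\alpha))$. Fixed Lipschitz criteria may be included in the family, and they satisfy $EF_j(\widehat f)\le F_j(f)+\sigma\lambda_j\sqrt{2L_j/\alpha}$.

**Proof** The vectors in (3.2) are jointly Gaussian and uncorrelated, so they are independent. Both have mean $f$, and their covariance matrices are $\sigma^2I/(1-\alpha)$ and $\sigma^2I/\alpha$. Condition on $z'$, and apply Theorem A.1 to $z''$ with $g_j=\widehat g_j(z')$ and $\eta_j=1$. For a seminorm, take $F_j(u)=\|u-g_j\|_{(j)}$ and use $\|\widehat f-f\|_{(j)}\le F_j(\widehat f)+F_j(f)$. Finally, average over $z'$. ∎

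For a linear smoother, replacing $z$ by $z'$ leaves the bias unchanged and divides the variance by $1-\alpha$. This gives (3.3). If only window losses are present, Theorem A.2(i) may replace Theorem A.1 in the proof.

Exact splitting is not available for sub-Gaussian errors. In the next proof we locate the candidates with a copy of the data so noisy that it is nearly independent of the errors.

**Theorem A.5** Fix $d$, $q$ and $r$. Let the design be any $N\ge4$ points of $\mathbb R^d$, and assume (A.4) with known $\sigma$. There is a randomized estimator such that, for every $f$, (4.2) holds with probability at least $1-3/N$, where $C=C(d,q,r)$. It requires $N^{O(1)}$ elementary operations on real numbers and the solution of $N$ monotone equations in one unknown.

**Proof** For a cell $W$, let $\Pi_W$ be the orthogonal projection onto the restrictions to $W$ of polynomials of degree at most $r$. This space has dimension at most $\kappa=\binom{d+r}{r}$. Fix an orthonormal basis of it.

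Put $z^*=z+\sigma N^2\xi$, with an independent $\xi\sim N(0,I)$. The candidates on $W$ are the vectors $\Pi_Wz^*+\sigma h$, where $h$ has integer coordinates in $[-N^3,N^3]$ with respect to the chosen basis. The total number of candidates is $M\le N^{C_1}$, with $C_1=C_1(d,q,r)$. Apply (2.3) to $z$ with $L_j=\log(M+1)$.

First consider a modified experiment in which $z^*=f+\sigma N^2\xi$. The candidates are then independent of the errors. By Theorem A.2(ii) and a union bound, with probability at least $1-1/N$,

$$\Delta_j\le4\sigma^2\{\log(M+1)+\log(MN)\}\qquad\text{for all } j.$$

By Markov's inequality, $|\xi|\le N$ with probability at least $1-1/N$. On that event, $\|\Pi_Wz^*-\Pi_Wf\|_W\le\sigma N^3$ for all $W$. Each cell therefore has a candidate $g$ with $\|g-\Pi_Wf\|_W^2\le\kappa\sigma^2/4$. By Pythagoras' theorem,

$$\|g-f\|_W^2\le\|\Pi_Wf-f\|_W^2+\kappa\sigma^2/4 .$$

So (4.2) holds with probability at least $1-2/N$ in the modified experiment.

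Given $\epsilon$, the laws of $z^*$ in the two experiments are Gaussian with the same covariance, and their means differ by $\epsilon$. Their total variation distance is at most $|\epsilon|/(\sigma N^2)$. Condition (A.4) implies $E|\epsilon|\le\sigma\sqrt N$. The two joint laws of $(\epsilon,z^*)$ are therefore within $1/N$ in total variation, which completes the proof. ∎

**Theorem A.6** Let the design be $\{(i/n,j/n):1\le i,j\le n\}$ with $n\ge2$, and assume (A.4) with known $\sigma$. Let $K_1,\dots,K_m$ be convex sets, $m\ge1$, and group the design points by their pattern of membership in these sets. Suppose that on each group $f$ agrees with a $C^2$ function on $[0,1]^2$ whose second derivatives are bounded by $B$. Then the estimator of Theorem A.5, with $d=2$, $q=4$ and $r=1$, satisfies (4.3) with probability at least $1-3/n^2$. The constant $C$ is absolute.

**Proof** Replace each $K_l$ by the convex hull $P_l$ of the design points it contains. This does not change the groups.

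We bound the number of sides of $P_l$ by the classical argument of Jarník (1926). After multiplication by $n$, the oriented sides are distinct nonzero integer vectors of total length at most $4n$. Any $k$ such vectors have total length at least $ck^{3/2}$. So $P_l$ has $O(n^{2/3})$ sides.

Divide the unit square into $b^2$ equal squares, and superimpose the boundaries of the $P_l$. A line meets the boundary of a convex polygon in at most two points or in one side. The resulting plane subdivision therefore has $O(m^2n^{2/3}+mb+b^2)$ vertices and edges, and this is $O(m^2n^{2/3}+b^2)$.

From each vertex, draw vertical segments up and down to the nearest edges. This partitions the unit square into $O(m^2n^{2/3}+b^2)$ open trapezoids, open triangles, open segments and points. Each piece is an intersection of at most four open or closed half-planes, so its design points form a cell.

Each piece lies in one closed small square, and its design points belong to a single group. By Taylor's theorem, $f$ differs at those points from a linear function by at most $CBb^{-2}$. Summing (4.2) over the pieces gives

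$$|\widehat f-f|^2\le C\big\{B^2n^2b^{-4}+\sigma^2(m^2n^{2/3}+b^2)\log n\big\}.$$

Take $b$ to be the smallest positive integer that is at least $\{B^2n^2/(\sigma^2\log n)\}^{1/6}$. Dividing by $n^2$ gives (4.3). ∎
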